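# Near-optimal tests of high dimensional means against arbitrary acute alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random integration tests gain power when the mean difference has nearly one sign. We study a coordinate-free form of this property. A set of standardized mean differences is *acute* if any two of its members have a nonnegative inner product. For every compact acute set, we give a geometric formula for the minimax detection radius in the normal model with known covariance matrices. The formula is accurate up to one logarithm of the radius, whatever the dimension. The upper bound is attained by a Bonferroni combination of weighted burden tests, which remains valid for sub-Gaussian data with known variance proxies. Since positive semidefinite matrices form an acute set, we also obtain the sample complexity, up to a factor $\log^2 p$, of detecting any compact family of bounded covariance spikes, random effects or symmetric two-component mixtures in standard normal noise. The key result is a dimension-free inequality: for a bounded acute random vector, the sub-Gaussian norm determines, up to logarithms, the sub-exponential norm of the inner product of two independent copies.

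**Keywords:** Burden test; Minimax detection; Random integration; Spiked covariance; Sub-Gaussian vector

## 1. INTRODUCTION

Studies in genetics and imaging often compare two groups on many more variables than subjects. Given independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ in $\mathbb R^p$ with means $\mu_1$ and $\mu_2$, we test

$$H_0:\mu_1=\mu_2\qquad vs\qquad H_1:\mu_1-\mu_2\ \text{belongs to a given set}.\tag{1.1}$$

The appropriate statistic depends on that set. Sums of squares suit dense differences (Chen and Qin, 2010), maxima suit sparse ones (Cai et al., 2014), and linear, or burden, statistics suit differences of one sign (Lee et al., 2012). Xu et al. (2016) combine several such statistics.

Jiang et al. (2024) unify them through the random integration of the difference (RID),

$$\int\{\delta^\top(\mu_1-\mu_2)\}^2\,w(d\delta),$$

and show that a suitable weight $w$ detects weak, dense signals of nearly one sign. They leave open the adaptive choice of $w$ and the use of weights with dependent components. Wang (2026) compares fitted and fixed weights in specified normal models. Behind these works lies a general question: how weak can a signal of one sign be and still be detectable, and can a choice of weights reach that limit?

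Most minimax theory treats one structure at a time. Examples are sparse vectors (Ingster and Suslina, 2003; Collier et al., 2017), clusters (Arias-Castro et al., 2011), spiked matrices (Berthet and Rigollet, 2013; Cai et al., 2015; Perry et al., 2018) and sparse mixtures (Verzelen and Arias-Castro, 2017). Table 1 lists results for general sets.

The closest is that of Abdalla et al. (2026). They bound the detection radius from below through a correlation functional $\kappa(T)$, and match the bound under a regularity condition stated in coordinates. They leave the geometric characterization of $\kappa(T)$ open.

Table 1: Results for general sets of alternatives.

| Work | Alternatives | When the bounds match |
|---|---|---|
| Addario-Berry et al. (2010) | Indicator vectors | For particular families |
| Wei et al. (2019) | Convex cones | For particular cones |
| Abdalla et al. (2026) | Subsets of the sphere | Under regularity, up to constants |
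| This paper | Compact acute sets | Always, up to a logarithm |

We replace agreement of signs by nonnegativity of inner products. This class is strictly larger, because an acute set need not embed isometrically in an orthant, or even in a cone of positive semidefinite matrices (Frenkel and Weiner, 2014). With the noise covariance known, our results are as follows.

- One geometric functional gives the detection radius of every compact acute set, up to a logarithm of that radius. No convexity, symmetry, sparsity or relation between $p$ and $(m,n)$ is needed.
- A Bonferroni combination of burden tests attains the upper bound, also for sub-Gaussian data with dependent coordinates.
- For any compact family of bounded random effects or covariance spikes, with no restriction on signs, a Bonferroni combination of RID statistics is optimal up to logarithmic factors.
- The question of Abdalla et al. (2026) is answered for acute sets, up to a squared logarithm.

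Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2. METHODOLOGY AND MAIN RESULTS

Throughout, $|\cdot|$ is the Euclidean norm, $g$ is a standard normal vector, and $c,C$ are positive universal constants that may change from line to line. The level is $\alpha\in(0,1/2]$. We use the following conditions.

**E1.** For known positive definite $\Sigma_1,\Sigma_2$ and all $u\in\mathbb R^p$,
$$Ee^{u^\top(X_1-\mu_1)}\le e^{u^\top\Sigma_1u/2},\qquad Ee^{u^\top(Y_1-\mu_2)}\le e^{u^\top\Sigma_2u/2}.$$

**E2.** $T$ is a nonempty compact subset of the unit ball of $\mathbb R^p$, and $0\notin T$.

**E3.** For some $b\ge0$, $\langle t,t'\rangle\ge-b$ for all $t,t'\in T$.

The set $T$ is *acute* if E3 holds with $b=0$. The *normal model* is the case $X_i\sim\mathcal N(\mu_1,\Sigma_1)$, $Y_i\sim\mathcal N(\mu_2,\Sigma_2)$. Put

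$$V=\Sigma_1/m+\Sigma_2/n,\qquad Z=V^{-1/2}(\bar X-\bar Y),\qquad\theta=V^{-1/2}(\mu_1-\mu_2),$$

and take the alternative in (1.1) to be $\theta\in rT$. The *detection radius* $r(T)$ is the infimum of the $r$ for which, in the normal model, some test has both error probabilities uniformly at most $0.1$.

Define

$$\omega(T)=\inf\big\{E\|g\|:\ \|\cdot\|\text{ is a seminorm with }\|t\|\ge1\text{ for all }t\in T\big\}.\tag{2.1}$$

Thus $\omega(T)$ is the smallest scale at which some seminorm makes every signal as large as the noise. Under E2, $\sqrt{2/\pi}\le\omega(T)<\infty$. The definition applies in any Euclidean space, and $\omega(aT)=\omega(T)/a$.

Let $\ell_j=\log\{2j(j+1)/\alpha\}$. Given unit vectors $u_1,\dots,u_J$, our test rejects $H_0$ when

$$\langle u_j,Z\rangle^2>2\ell_j\quad\text{for some }j\le J.\tag{2.2}$$

Each left side is a weighted burden statistic. It is the plug-in RID statistic whose weight is the point mass at $V^{-1/2}u_j$.

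### 2.1 Optimality of burden statistics

**Theorem 1** *Assume Conditions E1–E2, and write $\omega=\omega(T)$.*

*(a) There are $u_1,\dots,u_J$, depending only on $T$, such that test (2.2) has level $\alpha$, and has power at least $1-\alpha$ whenever $\theta\in\pm rT$ with $r\ge C\omega\sqrt{\log(1/\alpha)}$.*

*(b) Assume also E3. Put*
$$\lambda=\min(\omega,b^{-1/2}),\qquad L=\log\{2+\min(\lambda,\sqrt p)\}.$$
*If $0<\varepsilon\le1$ and $r\le c\varepsilon\lambda/L$, then in the normal model every level-$\alpha$ test has power at most $\alpha+\varepsilon$ at some pair of means with $\theta\in rT$.*

**Corollary 1** *If $T$ satisfies E2 and is acute, then*

$$\frac{c\,\omega(T)}{\log\{2+\omega(T)\}}\le r(T)\le C\,\omega(T).\tag{2.3}$$

*Suppose that some test has both errors at most $0.1$ against $\theta\in rT$ in the normal model. Then test (2.2) has the same guarantee against the same mean differences, for all laws satisfying E1, once $m$ and $n$ are multiplied by $\lceil C\log^2\{2+\min(r,\sqrt p)\}\rceil$.*

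**Remark 1** Part (a) is a direct consequence of a theorem of Talagrand. Part (b) is the new assertion. It says that, for acute alternatives, no nonlinear statistic gains more than a logarithm over a union bound on linear ones. In this respect it resembles the Kahn–Kalai theorem of Park and Pham (2024), although the proofs are unrelated. Inner products as negative as $-\omega^{-2}$ are tolerated at no cost.

### 2.2 Optimality of quadratic statistics

Positive semidefinite matrices are acute for $\langle M,M'\rangle=\operatorname{tr}(MM')$. This allows us to treat effects of arbitrary sign when they enter through a covariance.

**E4.** We observe $Z_i=\Gamma\zeta_i+g_i$ for $i=1,\dots,N$. The $g_i$ are $\mathcal N(0,I_p)$. The coordinates of the $\zeta_i\in\mathbb R^q$ are either all standard normal or all uniform on $\{-1,1\}$. All these variables are independent. The null is $\Gamma=0$. The alternative is $\Gamma\in\mathcal G$, a nonempty compact set of nonzero $p\times q$ matrices with $\|\Gamma\Gamma^\top\|_{op}\le1/2$.

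Let $\mathcal M=\{\Gamma\Gamma^\top:\Gamma\in\mathcal G\}$, and compute $\omega(\mathcal M)$ in the space of symmetric matrices. Given positive semidefinite $W_1,\dots,W_J$, reject when

$$Q_j:=\frac1N\sum_{i=1}^NZ_i^\top W_jZ_i-\operatorname{tr}W_j>4\sqrt{\ell_j/N}\quad\text{for some }j\le J.\tag{2.4}$$

**Theorem 2** *Assume Condition E4.*

*(a) If $N\ge C_\alpha\,\omega(\mathcal M)^2$, where $C_\alpha$ depends only on $\alpha$, then some test (2.4) has level $\alpha$ and power at least $1-\alpha$ throughout $\mathcal G$.*

*(b) If $0<\varepsilon\le1$ and $N\le c\varepsilon^2\omega(\mathcal M)^2/\log^2(2+p)$, then every level-$\alpha$ test has power at most $\alpha+\varepsilon$ at some $\Gamma\in\mathcal G$.*

**Remark 2** Condition E4 covers three problems.

1. With normal $\zeta_i$, it is the detection of a covariance spike of any rank and structure.
2. With $q=1$ and signs $\zeta_i$, it is the detection of $\frac12\mathcal N(\Gamma,I_p)+\frac12\mathcal N(-\Gamma,I_p)$. This is the two-sample problem with the labels missing.
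3. With $N=1$, it is the normal two-sample model with the random effect $\theta=\Gamma\zeta$. Then $Q_j$ is unbiased for the RID functional with weight $\mathcal N(0,V^{-1/2}W_jV^{-1/2})$. So a data-driven choice among weights with dependent components succeeds if $\omega(\mathcal M)$ is below a constant, and every test fails if it is much larger than $\log(2+p)$.

### 2.3 An inequality for inner products

For a random vector $t$, let $\sigma(t)$ be the least $\sigma$ such that $P(|\langle u,t\rangle|>x)\le2e^{-x^2/(2\sigma^2)}$ for all unit $u$ and $x\ge0$. With $t'$ an independent copy, put

$$\kappa(t)=\sup_{j\ge1}\big\{E|\langle t,t'\rangle|^j/j!\big\}^{1/j}.$$

The first quantity involves only one-dimensional projections. The second governs the chi-squared divergence used in minimax lower bounds.

**Theorem 3** *Suppose that $|t|\le1$ and $\langle t,t'\rangle\ge0$ almost surely, and that $\sigma=\sigma(t)>0$. Then*

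$$\sigma^2/2\le\kappa(t)\le C\sigma^2\log^2(2+1/\sigma).$$

Without acuteness, $\kappa(t)$ can be of order $\sigma$, as it is for the uniform law on the sphere. The functional of Abdalla et al. (2026) is, up to constants, $\kappa(T)=\inf\kappa(t)$ over random vectors $t$ supported on $T$.

**Corollary 2** *If $T$ satisfies E2 and is acute, then*

$$\frac c{\omega(T)^2}\le\kappa(T)\le\frac{C\log^2\{2+\omega(T)\}}{\omega(T)^2}.$$

## 3. EXAMPLES

**Example 1.** Let $\beta=V^{-1}(\mu_1-\mu_2)$ be the vector of discriminant coefficients, so that $\langle\theta,\theta'\rangle=\beta^\top V\beta'$. Suppose that $V$ has nonnegative entries and that all coefficients are nonnegative, as for harmful variants at positively correlated markers. Then every such family of alternatives is acute, whatever the supports and effect sizes.

**Example 2.** For any compact set $S$ of unit vectors, $\{vv^\top:v\in S\}$ is acute. So is $\{v^{\otimes2k}:v\in S\}$. Hence (2.3) gives the threshold of the Gaussian spiked matrix model, and of spiked tensor models of even order, for an arbitrary compact set of spikes.

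**Example 3.** Suppose that $T$ is an orbit of a compact group of orthogonal maps, and let $t$ be uniform on $T$. Averaging any law on $T$ over the group gives the uniform law and does not increase $\sigma$. By (S.6) below, $\omega(T)$ is of order $1/\sigma(t)$. The radius of an acute orbit can therefore be read, up to a logarithm, from the tails of linear forms.

The next result shows that acuteness cannot be dropped from (2.3), and that the logarithm cannot be replaced by a constant.

**Proposition 1** *(a) For the whole unit sphere, $\omega(T)\ge c\,r(T)^2$.*

*(b) Let $s=\lfloor\sqrt p/\log p\rfloor$, and let $T$ consist of the vectors $s^{-1/2}1_S$ with $S\subset\{1,\dots,p\}$ of size $s$. Then $T$ is acute and, for large $p$,*
$$\omega(T)\ge c\,r(T)\sqrt{\log p/\log\log p}.$$

## 4. DISCUSSION

For acute alternatives, burden statistics with well-chosen weights come within a logarithm of the best possible test. For bounded random effects, the same is true of quadratic RID statistics. One inequality explains both facts.

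Several limitations remain. First, the weights depend on the alternative set and on known covariance matrices or variance proxies. Second, we prove that they exist but give no efficient algorithm, and $J$ can be exponentially large. Third, the best exponent of the logarithm in (2.3) is located only between $1/2$ and $1$. Finally, for fixed mean differences in an arbitrary set, we have not shown that Bonferroni combinations of quadratic statistics lose only a power of $\log p$.

## SUPPLEMENTARY MATERIALS

### S.1 Known results

We use four published facts.

**F1** (Talagrand, 2021, Section 2.11). For any seminorm on a Euclidean space, there are vectors $v_j$ with $|v_j|\le CE\|g\|/\sqrt{\log(j+1)}$ and $\|x\|\le\sup_{j\ge1}|\langle v_j,x\rangle|$ for all $x$.

**F2** (Tropp, 2012, Corollary 3.3 and Lemma 4.3, based on Lieb's concavity theorem). For real symmetric matrices $H,D_1,\dots,D_p$,
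$$E\operatorname{tr}\exp\Big(H+\sum_ag_aD_a-\tfrac12\sum_aD_a^2\Big)\le\operatorname{tr}e^H.$$

**F3** (van Handel, 2025, Theorem 1.1). There is a universal $C_0$ such that $E\Phi(t)\le E\Phi(C_0\sigma(t)g)$ for every centered $t$ and convex $\Phi$. If $\Phi$ is even, centering is unnecessary, since $t$ may be multiplied by an independent random sign.

**F4** (Laurent and Massart, 2000, Lemma 1). If $h_i\ge0$ and $x>0$, then
$$P\Big\{\sum_ih_i(g_i^2-1)>2|h|\sqrt x+2x\max_ih_i\Big\}\le e^{-x}.$$

### S.2 The main lemma

**Lemma 1** *Let $\theta,\theta'$ be independent copies of a random vector in $\mathbb R^p$ with $|\theta|^2\le R$, and put $K=1+\langle\theta,\theta'\rangle$. Suppose that $K\ge0$ almost surely, and that*

$$E\Phi(\theta)\le2E\Phi(g)\quad\text{for all even convex }\Phi:\mathbb R^p\to[0,\infty).\tag{S.1}$$

*Then, with $\Lambda=\log(3+R)$, we have $EK^k\le k!\,(52\Lambda^2)^k$ for every integer $k\ge1$.*

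The proof writes a ratio of consecutive moments of $K$ as the total mass of a measure on the line. The bound on $|\theta|$ confines this measure to an interval of logarithmic length. Condition (S.1) bounds its mass near zero. Nonnegativity of $K$ makes its Fourier transform nonnegative, which extends the bound near zero to the whole interval.

Step 3 is a form of Wiener's principle for nonnegative Fourier coefficients (Shapiro, 1975). The matrices $D_a$ in Step 4 are symmetric logarithmic derivatives (Helstrom, 1976), and that step is akin to the matrix inequalities of Ben-Aroya et al. (2008). Diakonikolas et al. (2025) earlier applied Gaussian comparison to moment tensors.

*Proof.* Fix $k\ge1$ and write $a_j=EK^j$. Since $EK=1+|E\theta|^2\ge1$, we have $a_{2k}\ge1$.

*Step 1: a spectral measure.* Let $\varphi=a_{2k}^{-1/4}(1,\theta)^{\otimes k}$. A prime denotes the same function of $\theta'$. Then

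$$\langle\varphi,\varphi'\rangle=K^k/\sqrt{a_{2k}},\qquad|\varphi|^2\le e^{k\Lambda}.$$

Let $s_1,\dots,s_d$ be the positive eigenvalues of $E\varphi\varphi^\top$, with orthonormal eigenvectors $y_j$. Put $e_j=\langle y_j,\varphi\rangle/\sqrt{s_j}$. The $e_j$ are orthonormal random variables, and $\varphi=\sum_j\sqrt{s_j}\,e_jy_j$ almost surely. Moreover,

$$\sum_js_j^2=E\langle\varphi,\varphi'\rangle^2=1,\qquad\sum_js_j=E|\varphi|^2\le e^{k\Lambda}.$$

Put $z_{jl}=E(e_je_l\theta)\in\mathbb R^p$, and define the symmetric positive measure

$$\nu=\delta_0+\sum_{j,l}s_js_l|z_{jl}|^2\,\delta_{\log(s_j/s_l)}.$$

By independence, $E(Ke_je_le_j'e_l')=1_{\{j=l\}}+|z_{jl}|^2$. Expanding the square on the right below therefore gives, for every real $\tau$,

$$\hat\nu(\tau):=\int e^{\mathrm i\tau x}\nu(dx)=E\Big[K\,\Big|\sum_js_j^{1+\mathrm i\tau}e_je_j'\Big|^2\Big]\ge0.\tag{S.2}$$

At $\tau=0$ the inner sum equals $\langle\varphi,\varphi'\rangle$. Hence $\nu(\mathbb R)=a_{2k+1}/a_{2k}$.

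*Step 2: the tails.* By Bessel's inequality, $\sum_l|z_{jl}|^2\le E(e_j^2|\theta|^2)\le R$. Thus

$$\int e^x\nu(dx)=1+\sum_js_j^2\sum_l|z_{jl}|^2\le1+R.$$

By symmetry and Markov's inequality,

$$\nu(|x|>\Lambda)\le2.\tag{S.3}$$

*Step 3: reduction to the mass near zero.* Since $\Lambda\ge1$ and $\hat\nu\ge0$,

$$\int e^{-x^2/(2\Lambda^2)}\nu(dx)=\frac\Lambda{\sqrt{2\pi}}\int e^{-\Lambda^2\tau^2/2}\hat\nu(\tau)\,d\tau\le\frac\Lambda{\sqrt{2\pi}}\int e^{-\tau^2/2}\hat\nu(\tau)\,d\tau=\Lambda\int e^{-x^2/2}\nu(dx).$$

Now $e^{-x^2/2}\le1/\cosh x$, and $1/\cosh\log(s_j/s_l)=2s_js_l/(s_j^2+s_l^2)$. Therefore

$$\nu(|x|\le\Lambda)\le\sqrt e\,\Lambda(1+\mathcal E),\qquad\text{where }\ \mathcal E=\sum_{j,l}\frac{2s_j^2s_l^2}{s_j^2+s_l^2}|z_{jl}|^2.\tag{S.4}$$

*Step 4: the mass near zero.* Let $S=\operatorname{diag}(s_1,\dots,s_d)$ and $v=(s_je_j)_{j\le d}$. Then $Evv^\top=S^2$ and $E|v|^2=1$. Since $s_j\le1$, we also have $|v|^2\le|\varphi|^2\le e^{k\Lambda}$.

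For $a=1,\dots,p$, define symmetric matrices by

$$(D_a)_{jl}=\frac{2s_js_l}{s_j^2+s_l^2}\,(z_{jl})_a.$$

These satisfy

$$\sum_aE(\theta_a\,v^\top D_av)=\sum_{a,j,l}s_js_l(z_{jl})_a(D_a)_{jl}=\mathcal E,$$

$$\sum_aE(v^\top D_a^2v)=\sum_{a,j,l}\frac{s_j^2+s_l^2}2(D_a)_{jl}^2=\mathcal E.$$

For $x\in\mathbb R^p$, put

$$A(x)=\log S+\sum_ax_aD_a-\tfrac12\sum_aD_a^2,\qquad\Psi(x)=\operatorname{tr}e^{A(x)}.$$

The function $\Psi$ is positive and convex. Applying (S.1) to $\Psi(x)+\Psi(-x)$, and then F2, gives

$$E\Psi(\theta)\le4\operatorname{tr}S\le4e^{k\Lambda}.$$

The largest eigenvalue of $A(\theta)$ is at most $\log\Psi(\theta)$. Jensen's inequality for the probability density $|v|^2$ now yields

$$\sum_js_j^2\log s_j+\frac{\mathcal E}2=E\{v^\top A(\theta)v\}\le E\{|v|^2\log\Psi(\theta)\}\le\log E\{|v|^2\Psi(\theta)\}\le\log4+2k\Lambda.$$

By Jensen's inequality again, $\sum_js_j^2\log(1/s_j)\le\log\sum_js_j\le k\Lambda$. Hence

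$$1+\mathcal E\le1+2\log4+6k\Lambda\le10k\Lambda.\tag{S.5}$$

*Step 5: conclusion.* By (S.3)–(S.5),
$$a_{2k+1}/a_{2k}\le2+10\sqrt e\,k\Lambda^2\le19k\Lambda^2.$$
Since $K\ge0$, Lyapunov's inequality gives $a_k^{1/k}\le a_{2k}^{1/(2k)}\le a_{2k+1}/a_{2k}$. The lemma follows from $k^k\le e^kk!$ and $19e<52$. ∎

### S.3 Priors and weights

The minimax argument in the next lemma follows Dadush et al. (2019).

**Lemma 2** *Under E2, if $0<h\le\omega(T)/3$, there is a random vector $\theta\in hT$ satisfying (S.1).*

*Proof.* Let $\mathcal F$ be the convex set of even convex functions $\Phi:\mathbb R^p\to[0,\infty)$ with $E\Phi(g)\le1$. For $\Phi\in\mathcal F$, the set $B=\{\Phi\le2\}$ is closed, symmetric and convex, and $P(g\in B)\ge1/2$. Its gauge $\|\cdot\|$ is a seminorm, and $\|g\|$ has a median of at most $1$.

Let $\gamma$ be the Lipschitz constant of this seminorm. The set $B$ lies in a slab of half-width $1/\gamma$, so $P(|g_1|\le1/\gamma)\ge1/2$ and $\gamma\le3/2$. By the Gaussian Poincaré inequality, $\|g\|$ has standard deviation at most $3/2$. Hence $E\|g\|\le5/2$.

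If $hT$ missed $B$, then $h\|\cdot\|$ would be admissible in (2.1), giving $\omega(T)\le5h/2<\omega(T)$. So $\min_{hT}\Phi\le2$ for every $\Phi\in\mathcal F$.

The probability measures on $hT$ form a weakly compact convex set. The map $(\pi,\Phi)\mapsto\int\Phi\,d\pi$ is affine in each argument and continuous in $\pi$. The minimax theorem (Fan, 1953) gives one $\pi$ with $\int\Phi\,d\pi\le2$ for all $\Phi\in\mathcal F$. Rescaling $\Phi$ gives (S.1). ∎

**Lemma 3** *Assume E2–E3, with $\lambda$ and $L$ as in Theorem 1. There is a random vector $t\in T$ such that $\kappa(t)\le CL^2/\lambda^2$. In particular, for $0<\varepsilon\le1$,*
$$Ee^{r^2\langle t,t'\rangle}\le1+\varepsilon^2\quad\text{whenever }0\le r\le c\varepsilon\lambda/L.$$

*Proof.* Write $\omega=\omega(T)$ and $T_0=\{t\in T:|t|\le2\sqrt p/\omega\}$. The norm $\omega|x|/(2\sqrt p)$ exceeds $1$ on $T\setminus T_0$ and has Gaussian mean at most $\omega/2$. So $T_0$ is nonempty. Adding this norm to any seminorm admissible for $T_0$ shows that $\omega(T_0)\ge\omega/2$.

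Apply Lemma 2 to $T_0$ with $h=\lambda/6$, and write the resulting vector as $\theta=ht$. Then $|\theta|\le\min(\lambda,\sqrt p)$ and $\langle\theta,\theta'\rangle\ge-h^2b\ge-1$. So Lemma 1 applies with $\Lambda\le2L$.

Since $h^2|\langle t,t'\rangle|\le\max(K,1)$, the bound on $\kappa(t)$ follows. Finally, summing the exponential series gives $Ee^{r^2\langle t,t'\rangle}\le\{1-r^2\kappa(t)\}^{-1}$ when $r^2\kappa(t)<1$. ∎

**Lemma 4** *Let $T$ be a nonempty compact subset of a Euclidean space with $0\notin T$. There are unit vectors $u_1,\dots,u_J$ such that each $t\in T$ satisfies, for some $j\le J$,*
$$|\langle u_j,t\rangle|\ge c\sqrt{\log(j+1)}/\omega(T).$$

*Proof.* Apply F1 to an admissible seminorm with $E\|g\|\le2\omega(T)$. The open sets $\{x:|\langle v_j,x\rangle|>1/2\}$ cover $T$, so the first $J$ of them do for some finite $J$. Take $u_j=v_j/|v_j|$, or any unit vector if $v_j=0$. ∎

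### S.4 Proofs of the results in Sections 2 and 3

**Proof of Theorem 1.** (a) By E1, $P(\langle u,Z-\theta\rangle\ge x)\le e^{-x^2/2}$ for unit $u$ and $x\ge0$. The size of (2.2) is therefore at most $\sum_j2e^{-\ell_j}\le\alpha$.

Take the $u_j$ of Lemma 4. Since $\ell_j\le C\log(1/\alpha)\log(j+1)$, every $\theta\in\pm rT$ has $|\langle u_j,\theta\rangle|\ge2\sqrt{2\ell_j}$ for some $j$. The test then accepts with probability at most $e^{-\ell_j}\le\alpha$.

(b) Given $\theta$, choose

$$\mu_1=\Sigma_1V^{-1/2}\theta/m,\qquad\mu_2=-\Sigma_2V^{-1/2}\theta/n.$$

Then $\mu_1-\mu_2=V^{1/2}\theta$. The likelihood ratio of the full data against $\mu_1=\mu_2=0$ is $\exp(\langle\theta,Z\rangle-|\theta|^2/2)$.

Let $\theta=rt$, with $t$ from Lemma 3. Under the null, the averaged likelihood ratio has mean $1$ and second moment $Ee^{r^2\langle t,t'\rangle}\le1+\varepsilon^2$. By the Cauchy–Schwarz inequality, the average power of a level-$\alpha$ test is at most $\alpha+\varepsilon$. ∎

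**Proof of Corollary 1.** Take $\alpha=0.1$ and $\varepsilon=1/2$ in Theorem 1 to obtain (2.3).

If some test succeeds at $r$, then $\omega\le CrL\le Cr\log(2+\omega)$. This forces $\log(2+\omega)\le C\log(2+r)$, and so $\omega\le Cr\log\{2+\min(r,\sqrt p)\}$. Multiplying $m$ and $n$ by $k$ multiplies $\theta$ by $\sqrt k$, so Theorem 1(a) gives the second claim. ∎

**Proof of Theorem 2.** (a) Apply Lemma 4 to $\mathcal M$, obtaining symmetric matrices $U_j$ of unit Frobenius norm. If $C_\alpha$ is large enough, each $M=\Gamma\Gamma^\top\in\mathcal M$ has an index $j$ with

$$|\langle U_j,M\rangle|\ge5\sqrt{\ell_j/N}+\sqrt{5/(\alpha N)}.$$

Form $W_j$ from $U_j$ by replacing its eigenvalues by their absolute values, and then setting to zero those above $\sqrt{N/\ell_j}$. Since $M\succeq0$, the first operation does not decrease $|\langle U_j,M\rangle|$. The deleted eigenvalues sum to at most $\sqrt{\ell_j/N}$, and $\|M\|_{op}\le1/2$. So, for the index above,

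$$EQ_j=\langle W_j,M\rangle\ge4\sqrt{\ell_j/N}+\sqrt{5/(\alpha N)}.$$

Under the null, F4 applies to each $Q_j$ with $|h|\le N^{-1/2}$, $\max_ih_i\le(N\ell_j)^{-1/2}$ and $x=\ell_j$. The size of (2.4) is thus at most $\sum_je^{-\ell_j}\le\alpha$.

Under the alternative, $Z_i=B\xi_i$ with $B=(\Gamma,I_p)$. The coordinates of $\xi_i$ are independent, centered and of unit variance, with fourth moments at most $3$. Since $\|B\|_{op}^2\le3/2$,

$$\operatorname{Var}Q_j\le2\|B^\top W_jB\|_F^2/N\le9/(2N).$$

Chebyshev's inequality gives power at least $1-\alpha$.

(b) For one observation, the likelihood ratios at $\Gamma$ and $\Gamma'$ have inner product $Ee^{\langle\Gamma\zeta,\Gamma'\zeta'\rangle}$ under the null. Using $Ee^{\langle u,\zeta\rangle}\le e^{|u|^2/2}$ twice, we may bound this by its value for normal $\zeta,\zeta'$. That value is

$$\det\big(I-M^{1/2}M'M^{1/2}\big)^{-1/2}\le e^{\langle M,M'\rangle},$$

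where the inequality holds because the eigenvalues of $M^{1/2}M'M^{1/2}$ lie in $[0,1/4]$. For any prior, the second moment of the averaged likelihood ratio of $N$ observations is thus at most $Ee^{N\langle M,M'\rangle}$.

Let $\rho=\max_{\mathcal M}\|M\|_F$. The set $T=\mathcal M/\rho$ is acute, lies in a space of dimension at most $p^2$, and has $\omega(T)=\rho\,\omega(\mathcal M)$. Lemma 3, with $r=\rho\sqrt N$, gives a prior on $\mathcal M$ with $Ee^{N\langle M,M'\rangle}\le1+\varepsilon^2$. This prior lifts to $\mathcal G$, because $\Gamma\mapsto\Gamma\Gamma^\top$ is a continuous surjection between compact sets. Conclude as in Theorem 1(b). ∎

**Proof of Theorem 3.** By F3, $\theta=t/(C_0\sigma)$ satisfies (S.1). Lemma 1 with $R=(C_0\sigma)^{-2}$ gives the upper bound.

For a unit vector $u$,

$$E\langle u,t\rangle^{2k}\le|Et^{\otimes2k}|=\{E\langle t,t'\rangle^{2k}\}^{1/2}\le\sqrt{(2k)!}\,\kappa(t)^k\le k!\,\{2\kappa(t)\}^k.$$

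Hence $E\exp[\langle u,t\rangle^2/\{4\kappa(t)\}]\le2$, and Markov's inequality gives $\sigma^2\le2\kappa(t)$. ∎

**Proof of Corollary 2.** For every $T$ satisfying E2, with the infimum taken over random vectors supported on $T$,

$$\frac1{C_0\,\omega(T)}\le\inf\sigma(t)\le\frac6{\omega(T)}.\tag{S.6}$$

For the left inequality, F3 gives $1\le E\|t\|\le C_0\sigma(t)E\|g\|$ for every admissible seminorm. For the right inequality, apply Lemma 2 with $h=\omega(T)/3$ and $\Phi(x)=e^{\langle u,x\rangle^2/4}$. It gives $Ee^{\langle u,\theta\rangle^2/8}\le(2\sqrt2)^{1/2}<2$, so $\sigma(\theta)\le2$.

The lower bound in Corollary 2 follows from (S.6) and Theorem 3. The upper bound is Lemma 3. ∎

**Proof of Proposition 1.** We use the known rates $r(T)\le Cp^{1/4}$ for the sphere, and $r(T)^2\le Cs\log(ep/s^2)$ for $s$-sparse unit vectors with $s\le\sqrt p$ (Collier et al., 2017; Abdalla et al., 2026, Theorem 4.12).

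(a) Every admissible seminorm dominates the Euclidean norm, so $\omega(T)=E|g|\ge c\sqrt p$.

(b) Here $r(T)^2\le Cs\log\log p$. Let $S$ index the $s$ largest coordinates of $g$. By symmetry,
$$E(g\mid S)=a1_S-a'1_{S^c},\qquad a'=sa/(p-s),$$
where $a$ is the expected average of those coordinates. We have $a\le\sqrt{2\log p}$. Comparison with the maxima over $s$ disjoint blocks of size $\lfloor p/s\rfloor$ gives $a\ge c\sqrt{\log p}$.

Let $\mathbf 1$ be the vector of ones. For an admissible seminorm, Jensen's inequality gives $\|\mathbf 1\|\le\sqrt{\pi p/2}\,E\|g\|$. Since $(a+a')1_S=E(g\mid S)+a'\mathbf 1$ and $\|1_S\|\ge\sqrt s$,

$$a\sqrt s\le\big(1+a'\sqrt{\pi p/2}\big)E\|g\|.$$

As $a'\sqrt p\to0$, we obtain $\omega(T)^2\ge cs\log p$. ∎
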